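\documentclass[11pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\ARL}{\mathrm{ARL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Quickest Change Detection in Autoregressive Models:\\ A Short Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest change detection (QCD) is considered for a Gaussian autoregressive (AR) signal that appears in white noise at an unknown time. Sun and Zou proposed a recursive Ergodic CuSum algorithm for this problem, and their main theorem states that it is asymptotically optimal under Lorden's criterion. A short, self-contained proof is given here, for stable AR models of every order. It rests on two lemmas. The first is a strong law for the log likelihood ratio, obtained by diagonalizing a Gaussian quadratic form. The second shows that, on every sample path and up to an additive constant, the Ergodic CuSum statistic dominates a log likelihood ratio started afresh at any time. This removes the pre-change data from the delay analysis, and it also repairs a uniformity step in the original argument. Neither the ergodic theory of Markov chains nor the stability of the Kalman filter is used.
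\end{abstract}

\begin{IEEEkeywords}
CuSum, Kalman filter, hidden Markov model, Lorden's criterion, asymptotic optimality.
\end{IEEEkeywords}

\section{Introduction}
In quickest change detection (QCD), an observer must react promptly to a change in the law of a data stream while keeping false alarms rare. For independent and identically distributed (i.i.d.) samples, the CuSum algorithm \cite{page} is optimal under Lorden's criterion \cite{lorden,moustakides}, and it admits a one-step recursion. When the change is the onset of a correlated hidden signal, the likelihood of each new sample depends on the time of onset. A direct implementation of CuSum then needs one filter for each candidate change point.

This paper concerns a hidden autoregressive (AR) signal in Gaussian noise. The Ergodic CuSum algorithm of Sun and Zou \cite{sunzou} runs a single filter, as though the signal had been present from time $1$, and passes its log likelihood ratio increments to the CuSum recursion. Their main theorem says that this shortcut costs nothing to first order. We give a simpler proof of that theorem.

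\subsection{Related Works}
The closest work is \cite{sunzou}, to which the formulation, the algorithm, the blocking of higher-order models and the optimality statements are due. The proof there first shows that the filter covariance converges. It then builds an auxiliary Markov chain from the limiting filter, constructs its stationary law, and applies the Markov chain ergodic theorem. Finally, it compares the actual and limiting filters term by term. We know of no other proof. All references to \cite{sunzou} are to the arXiv text of October 2023; we have not seen the later journal version.

For dependent data, Bansal and Papantoni-Kazakos \cite{bansal} extended Lorden's theory to stationary ergodic sequences, and Lai \cite{lai} gave general conditions for the optimality of CuSum. Our lower bound uses Lai's change of measure, which we reproduce. Bounding a delay through complete convergence of the log likelihood ratio follows \cite{tv,pt}. Pergamenchtchikov and Tartakovsky \cite[Section 6.1]{pt} also showed that Lai's essential supremum conditions can fail for autoregressions, and they worked with Pollak's criterion in place of Lorden's. The false alarm bound below is the usual Shiryaev--Roberts martingale argument; see, e.g., \cite{pollak}.

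For finite-state hidden Markov models, CuSum tests were studied by Chen and Willett \cite{chenwillett} and by Fuh \cite{fuh03}. Fuh \cite{fuh19} treated a weighted Shiryaev--Roberts--Pollak rule in general state space models by Markov renewal theory. Computing Gaussian likelihoods with the Kalman filter \cite{kalman} goes back to Schweppe \cite{schweppe}. Sung, Tong and Poor \cite{stp} used this method to find the Neyman--Pearson error exponent of a Gauss--Markov signal in noise.

\subsection{Contributions and Major Challenges}
We prove all the model-based theorems of \cite{sunzou}, that is, Theorems 1--6 there, under slightly weaker assumptions. The data-driven algorithm of that paper is not considered. There are two difficulties.

The first is the almost sure convergence of the normalized log likelihood ratio. We do not decompose this ratio over time. As a function of the whole sample it is a Gaussian quadratic form with a bounded matrix, so a rotation makes it a sum of independent variables. A fourth moment bound then suffices (Lemma \ref{lem:lln}). The tools in this step are classical.

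The second is that Lorden's criterion takes the worst pre-change history. Such a history can leave the filter arbitrarily far from the signal, so the time needed to forget it is unbounded (Remark \ref{rem:gap}). We observe that the filter mean can be large only if the CuSum statistic is large as well. Consequently the predictive density, multiplied by the exponential of the statistic, always lies above a fixed Gaussian function (Lemma \ref{lem:path}). This resembles a minorization condition for Markov chains \cite{mt}, with the statistic as a weight. To our knowledge the inequality is new. It permits a comparison with a one-sided test, as in Lorden's argument for i.i.d.\ data \cite{lorden}.

Apart from linear algebra, the proof uses only Gaussian conditioning, optional stopping and the Borel--Cantelli lemma.

\subsection{Paper Organization}
Section \ref{sec:model} sets up the model. Section \ref{sec:lower} gives the strong law and the lower bound on the delay. Section \ref{sec:upper} shows that the Ergodic CuSum algorithm attains the bound, first for order one and then for order $q$. Section \ref{sec:conclusion} concludes. The appendices contain the block form of the model and the proof of Lemma \ref{lem:lln}.

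\section{Problem Formulation}\label{sec:model}
The observations $y_t\in\R^d$, $t\ge1$, have a deterministic unknown change point $t_0\ge1$:
\begin{equation}
y_t=\nu_t\quad(t<t_0),\qquad y_t=x_t+\nu_t\quad(t\ge t_0).
\end{equation}
The hidden signal satisfies
\begin{equation}\label{eq:ar}
x_t=\sum_{i=1}^qA_ix_{t-i}+\omega_t,\qquad t\ge t_0+q.
\end{equation}
Here $\nu_t\sim\N(0,I)$ and $\omega_t\sim\N(0,R)$ with $R\succ0$. The initial state $(x_{t_0},\dots,x_{t_0+q-1})$ has a fixed Gaussian density $f_1$. The initial state and all the noise vectors are independent.

We assume that the companion matrix $M$ of \eqref{eq:ar} (Appendix \ref{app:block}) has spectral radius less than one. For $q=1$ we have $M=A_1$, which we denote by $A$. In \cite{sunzou}, $A$ is invertible with operator norm less than one, and order $q$ is handled by applying this case to a model with coefficient $M^q$. Those conditions imply ours.

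Write $\Prob_{t_0},\E_{t_0}$ for probability and expectation when the change is at $t_0$, and $\Prob_\infty,\E_\infty$ when there is none. Let $y_{s:t}=(y_s,\dots,y_t)$ and $\F_t=\sigma(y_{1:t})$. For a stopping time $\tau$, Lorden's worst-case average detection delay and the average run length are
\begin{equation}
\WADD(\tau)=\sup_{t_0\ge1}\esssup\E_{t_0}\big[(\tau-t_0)^+\mid\F_{t_0-1}\big],\qquad \ARL(\tau)=\E_\infty[\tau].
\end{equation}
The problem is to minimize $\WADD(\tau)$ subject to $\ARL(\tau)\ge\gamma$, as $\gamma\to\infty$.

It helps to let the initial law vary. For a Gaussian law $f$ on $\R^{qd}$, possibly degenerate, let $\Prob^f$ describe the model with $t_0=1$ and $x_{1:q}\sim f$. Let $\Lambda^f(y_{1:n})$ be the density of $y_{1:n}$ under $\Prob^f$ divided by its density under $\Prob_\infty$. Under $\Prob_{t_0}$, the sequence $y_{t_0},y_{t_0+1},\dots$ is independent of $\F_{t_0-1}$ and has law $\Prob^{f_1}$. Thus $\Lambda^{f_1}(y_{t_0:t})$ is the likelihood ratio of $\Prob_{t_0}$ to $\Prob_\infty$ on $\F_t$ for $t\ge t_0$.

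We write $|v|$ for the Euclidean norm and $|v|_V^2=v^\top Vv$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_*$.

\section{Universal Lower Bound on WADD}\label{sec:lower}
The order $q$ is arbitrary throughout this section.

\subsection{Convergence of the Log Likelihood Ratio}
Let $\pi$ be the law of $x_{1:q}$ for the centered stationary solution of \eqref{eq:ar}. Under $\Prob^\pi$, put $\Gamma=\Cov(x_t)\succeq R$ and $\Pi_t=\Cov(x_t\mid y_{1:t-1})$. These matrices are deterministic, and $\Pi_1=\Gamma$. Stationarity gives
\[
\Pi_{t+1}\preceq\Cov(x_{t+1}\mid y_{2:t})=\Pi_t,
\]
so $\Pi_t$ decreases to a limit $\Pi$ with $0\preceq\Pi\preceq\Gamma$. Define
\begin{equation}\label{eq:K}
\K=\tfrac12\big(\tr\Gamma-\log\det(I+\Pi)\big).
\end{equation}
Then $\K\ge\frac12(\tr\Gamma-\log\det(I+\Gamma))>0$, since $\log(1+u)<u$ for $u>0$.

In the next lemma, the initial law that generates the data may differ from the one used to compute the likelihood.

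\begin{lemma}\label{lem:lln}
For all Gaussian laws $f,g$ on $\R^{qd}$ and all $\varepsilon>0$,
\begin{equation}
\sum_{n\ge1}\Prob^f\big\{|\log\Lambda^g(y_{1:n})-n\K|>\varepsilon n\big\}<\infty .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:lln}.
\end{proof}

\subsection{Universal Lower Bound on WADD}
\begin{theorem}\label{thm:lower}
For every $t_0$, we have $n^{-1}\log\Lambda^{f_1}(y_{t_0:t_0+n-1})\to\K>0$ almost surely under $\Prob_{t_0}$. As $\gamma\to\infty$,
\begin{equation}\label{eq:lower}
\inf_{\tau:\ARL(\tau)\ge\gamma}\WADD(\tau)\ge\frac{\log\gamma}{\K}(1+o(1)).
\end{equation}
\end{theorem}
\begin{proof}
The limit follows from Lemma \ref{lem:lln} and the Borel--Cantelli lemma. For \eqref{eq:lower}, fix $\varepsilon>0$, let $n=\lfloor\log\gamma/(\K+2\varepsilon)\rfloor\ge1$, and suppose that $\ARL(\tau)\ge\gamma$. There is an $s\in\{0,n,2n,\dots\}$ with
\[
\Prob_\infty(\tau>s)>0,\qquad \Prob_\infty(\tau\le s+n\mid\tau>s)\le 2n/\gamma .
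\]
Otherwise, summing over these $s$ would give $1\ge(2n/\gamma)\sum_{j\ge0}\Prob_\infty(\tau>jn)\ge2\E_\infty[\tau]/\gamma\ge2$.

Take $t_0=s+1$. The event $\{\tau>s\}$ has the same probability under $\Prob_{t_0}$ and $\Prob_\infty$, and it is independent of the likelihood ratio $\Lambda^{f_1}(y_{s+1:s+n})$. Split according to whether this ratio exceeds $e^{(\K+\varepsilon)n}$, and change measure where it does not:
\[
\Prob_{t_0}(\tau\le s+n\mid\tau>s)\le\frac{2n}{\gamma}e^{(\K+\varepsilon)n}+\Prob^{f_1}\big\{\log\Lambda^{f_1}(y_{1:n})>(\K+\varepsilon)n\big\}.
\]
The first term is at most $2ne^{-\varepsilon n}$, and the second tends to zero by Lemma \ref{lem:lln}. Neither depends on $\tau$. Hence, uniformly in $\tau$,
\[
\WADD(\tau)\ge\E_{t_0}[(\tau-t_0)^+\mid\tau>s]\ge n(1-o(1)).
\]
Let $\gamma\to\infty$ and then $\varepsilon\to0$.
\end{proof}

The constant in \cite[Theorems 1 and 2]{sunzou} is the almost sure limit of the same sequence, so it equals \eqref{eq:K}.

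\section{Asymptotically Optimal Stopping Time}\label{sec:upper}
\subsection{First-Order AR Model}
Let $q=1$. Set $L_0=1$, $L_t=\Lambda^{f_1}(y_{1:t})$ and $\ell_t=\log(L_t/L_{t-1})$. The Ergodic CuSum algorithm of \cite{sunzou} is given by $S_0=0$ and
\begin{equation}\label{eq:cusum}
S_t=\max_{0\le i\le t}\log\frac{L_t}{L_i}=\max\{0,S_{t-1}+\ell_t\},\qquad \tau_c^*=\inf\{t\ge1:S_t\ge c\}.
\end{equation}

The increments come from the Kalman filter. Under $\Prob_1$, the law of $x_t$ is $\N(m_t,Q_t)$ given $y_{1:t-1}$ and $\N(\mu_t,\Sigma_t)$ given $y_{1:t}$. Here $\N(m_1,Q_1)=f_1$, and Bayes' rule reads
\begin{equation}\label{eq:bayes}
e^{\ell_t}\,\N(x;\mu_t,\Sigma_t)=\N(x;m_t,Q_t)\exp\big(x^\top y_t-\tfrac12|x|^2\big).
\end{equation}
Comparing coefficients, and then using \eqref{eq:ar}, gives
\begin{equation}\label{eq:kalman}
\Sigma_t=(Q_t^{-1}+I)^{-1},\quad \mu_t=\Sigma_t(Q_t^{-1}m_t+y_t),\quad m_{t+1}=A\mu_t,\quad Q_{t+1}=A\Sigma_tA^\top+R.
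\end{equation}
Setting $x=0$ in \eqref{eq:bayes} gives
\begin{equation}\label{eq:increment}
\ell_t=J_t-\tfrac12|m_t|^2_{Q_t^{-1}}-\tfrac12\log\det(I+Q_t),\qquad\text{where } J_t=\tfrac12|\mu_t|^2_{\Sigma_t^{-1}}.
\end{equation}
So $S_t$ is computed recursively. Since $\Sigma_t\preceq I$, we have $Q_{t+1}\preceq AA^\top+R$, and the constant $b=\sup_t\frac12\log\det(I+Q_t)$ is finite.

Formula \eqref{eq:increment} suggests that $J_t$ cannot grow unless $S_t$ grows with it. The next lemma turns this into a bound that does not involve the past.

\begin{lemma}\label{lem:path}
Let $\varphi$ be the $\N(0,R/2)$ density. There is a constant $B\ge0$, depending only on $A$, $R$ and $f_1$, such that for every sequence of observations and all $t>s\ge1$,
\begin{equation}\label{eq:path}
S_t\ge\log\Lambda^\varphi(y_{s+1:t})-B.
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Step 1.} We bound the exponent of the predictive density. For $t\ge1$ and any $u,v\in\R^d$,
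\[
|Au+v|^2_{Q_{t+1}^{-1}}\le|u|^2_{\Sigma_t^{-1}}+|v|^2_{R^{-1}}.
\]
Indeed, with $w=Q_{t+1}^{-1}(Au+v)$, the left side equals both $w^\top Au+w^\top v$ and $|A^\top w|^2_{\Sigma_t}+|w|^2_R$, so this is the Cauchy--Schwarz inequality.

Let $\kappa=\|A^\top R^{-1}A\|$, and fix $\rho\in(0,1)$ with $2\kappa(1-\rho)\le\rho$. Take $u=\rho\mu_t$ and $v=(1-\rho)A\mu_t-x$. Since $\Sigma_t\preceq I$, we have $|A\mu_t|^2_{R^{-1}}\le2\kappa J_t$. Therefore, for all $x$,
\begin{equation}\label{eq:contract}
\tfrac12|x-m_{t+1}|^2_{Q_{t+1}^{-1}}\le\big(\rho^2+2\kappa(1-\rho)^2\big)J_t+|x|^2_{R^{-1}}\le\rho J_t+|x|^2_{R^{-1}}.
\end{equation}

\textbf{Step 2.} We bound $J_t$ in terms of $S_t$. By \eqref{eq:increment} and by \eqref{eq:contract} at $x=0$, we have $\ell_{t+1}\ge J_{t+1}-\rho J_t-b$. Since $S_{t+1}\ge S_t+\ell_{t+1}$ and $S_t\ge0$,
\[
J_{t+1}-S_{t+1}\le\rho J_t-S_t+b\le\rho(J_t-S_t)+b.
\]
Also $J_1-S_1\le\frac12|m_1|^2_{Q_1^{-1}}+b$. Induction gives, for all $t\ge1$,
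\begin{equation}\label{eq:energy}
J_t\le S_t+B_0,\qquad B_0=\tfrac12|m_1|^2_{Q_1^{-1}}+\frac{b}{1-\rho}.
\end{equation}

\textbf{Step 3.} Let $\beta$ be the density of $\N(m_{s+1},Q_{s+1})$. By \eqref{eq:contract}, \eqref{eq:energy} and $\frac12\log\det Q_{s+1}\le b$,
\[
\log\beta(x)\ge-\tfrac d2\log(2\pi)-b-S_s-B_0-|x|^2_{R^{-1}}.
\]
As $\varphi(x)$ is proportional to $\exp(-|x|^2_{R^{-1}})$, there is a constant $B\ge0$ with
\begin{equation}\label{eq:minor}
e^{S_s}\beta(x)\ge e^{-B}\varphi(x)\qquad\text{for all }x.
\end{equation}
Under $\Prob_1$, given $y_{1:s}$, the later observations follow the model with initial law $\beta$. Thus $L_t/L_s=\Lambda^\beta(y_{s+1:t})$. Conditioning on the initial state, and writing $\delta_x$ for the point mass at $x$, we obtain
\[
e^{S_t}\ge e^{S_s}\frac{L_t}{L_s}=\int e^{S_s}\beta(x)\,\Lambda^{\delta_x}(y_{s+1:t})\,dx\ge e^{-B}\Lambda^\varphi(y_{s+1:t}).\qedhere
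\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $q=1$ and $c=\log\gamma$. Then 1) $\ARL(\tau_c^*)\ge\gamma$, and 2) $\WADD(\tau_c^*)\le\frac{\log\gamma}{\K}(1+o(1))$ as $\gamma\to\infty$.
\end{theorem}
\begin{proof}
1) We may assume that $c>0$ and $\E_\infty[\tau_c^*]<\infty$. Let $T_0=0$ and $T_t=\sum_{i=0}^{t-1}L_t/L_i=(1+T_{t-1})e^{\ell_t}$. Since $\E_\infty[e^{\ell_t}\mid\F_{t-1}]=1$, the process $T_t-t$ is a $\Prob_\infty$-martingale. Moreover, $T_t\ge e^c$ whenever $S_t\ge c$. By optional stopping,
\[
\E_\infty[\tau_c^*\wedge n]=\E_\infty[T_{\tau_c^*\wedge n}]\ge e^c\,\Prob_\infty(\tau_c^*\le n).
\]
Let $n\to\infty$.

2) Apply Lemma \ref{lem:path} with $s=t_0$. For $n\ge1$,
\[
\{\tau_c^*>t_0+n\}\subseteq\big\{\log\Lambda^\varphi(y_{t_0+1:t_0+n})<c+B\big\}.
\]
Under $\Prob_{t_0}$, the sequence $y_{t_0+1},y_{t_0+2},\dots$ is independent of $\F_{t_0-1}$. Its law is $\Prob^f$, where the law $f$ of $x_{t_0+1}$ is Gaussian and does not depend on $t_0$. Fix $\varepsilon\in(0,\K)$. Sum the conditional tail probabilities over $n\ge0$, bounding those with $n<(c+B)/(\K-\varepsilon)$ by one:
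\begin{equation}\label{eq:delay}
\E_{t_0}\big[(\tau_c^*-t_0)^+\mid\F_{t_0-1}\big]\le\frac{c+B}{\K-\varepsilon}+1+\sum_{n\ge1}\Prob^f\big\{\log\Lambda^\varphi(y_{1:n})<(\K-\varepsilon)n\big\}.
\end{equation}
The series is finite by Lemma \ref{lem:lln}, and it does not depend on $c$, on $t_0$ or on the past. Let $c\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{thm:optimal}
For $q=1$ and $c=\log\gamma$, the Ergodic CuSum algorithm meets the constraint $\ARL\ge\gamma$ and is asymptotically optimal:
\[
\WADD(\tau_c^*)\sim\inf_{\tau:\ARL(\tau)\ge\gamma}\WADD(\tau)\sim\frac{\log\gamma}{\K}\qquad(\gamma\to\infty).
\]
\end{theorem}
\begin{proof}
Combine Theorems \ref{thm:lower} and \ref{thm:upper}.
\end{proof}

\begin{remark}\label{rem:gap}
In \cite[Appendix F]{sunzou}, convergence from each initial filter state is used to assert that
\[
\sup_{t\ge t_0\ge1}\esssup\Prob_{t_0}\Big\{\frac1n\sum_{i=t}^{t+n-1}\ell_i<\K-\delta\ \Big|\ \F_{t-1}\Big\}\to0\qquad(n\to\infty).
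\]
If $A\ne0$, this quantity equals $1$ for every $n$. To see this, take $t=t_0\ge2$. By \eqref{eq:kalman}, $m_t$ is an essentially unbounded function of the past, and it is independent of $y_{t:t+n-1}$. The sum equals $\log\Lambda^{\N(m_t,Q_t)}(y_{t:t+n-1})$. By \eqref{eq:quad} below, this tends to $-\infty$ as $|m_t|\to\infty$ with $y_{t:t+n-1}$ fixed. The theorem nevertheless holds, because by \eqref{eq:energy} such histories also make $S_{t-1}$ large.
\end{remark}

\subsection{$q$-th Order AR Model}
Following \cite{sunzou}, group the samples into blocks $Y_j=y_{(j-1)q+1:jq}$. Under $\Prob_1$, the blocks follow a first-order model in dimension $qd$ with positive definite innovation covariance (Appendix \ref{app:block}). Run \eqref{eq:cusum} on the blocks, and let $\tilde\tau_c$ be $q$ times the index of the block at which it stops. Time is thus still counted in samples, and the change may occur inside a block.

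\begin{theorem}\label{thm:q}
Let $q\ge1$ and $c=\log\gamma$. Then $\ARL(\tilde\tau_c)\ge\gamma$, and $\WADD(\tilde\tau_c)\le\frac{\log\gamma}{\K}(1+o(1))$ as $\gamma\to\infty$. Hence $\tilde\tau_c$ is asymptotically optimal.
\end{theorem}
\begin{proof}
The false alarm bound is part 1) of Theorem \ref{thm:upper}, applied to the blocks.

For the delay, let $s=q\lceil t_0/q\rceil$ and $r=s+1-t_0\in\{1,\dots,q\}$. Lemma \ref{lem:path} holds for every sequence of observations, so it applies to the blocks wherever the change falls. It supplies a Gaussian density $\varphi$ on $\R^{qd}$ and a constant $B$ such that, for $n\ge1$,
\[
\{\tilde\tau_c>s+qn\}\subseteq\big\{\log\Lambda^\varphi(y_{s+1:s+qn})<c+B\big\}.
\]
Under $\Prob_{t_0}$, the sequence $y_{s+1},y_{s+2},\dots$ is independent of $\F_{t_0-1}$. Its law is $\Prob^{g_r}$, where the Gaussian law $g_r$ of $x_{s+1:s+q}$ depends only on $r$. Since $(\tilde\tau_c-t_0)^+\le q+q\sum_{n\ge0}\mathbf 1\{\tilde\tau_c>s+qn\}$, summing as in \eqref{eq:delay} gives
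\[
\WADD(\tilde\tau_c)\le\frac{c+B}{\K-\varepsilon}+2q+q\max_{1\le r\le q}\sum_{n\ge1}\Prob^{g_r}\big\{\log\Lambda^\varphi(y_{1:qn})<(\K-\varepsilon)qn\big\}
\]
for every $\varepsilon\in(0,\K)$. Each of the $q$ series is finite by Lemma \ref{lem:lln}. Let $c\to\infty$ and then $\varepsilon\to0$. Theorem \ref{thm:lower} gives the matching lower bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The asymptotic optimality of the Ergodic CuSum algorithm follows from a fourth moment bound for a Gaussian quadratic form and from the pathwise inequality \eqref{eq:path}. The first identifies the information rate $\K$. The second shows that the single filter does at least as well, up to a constant, as a filter restarted from a fixed law just after the change. It is therefore unnecessary to study how the filter forgets its past.

\appendices

\section{Block Form of the $q$-th Order AR Model}\label{app:block}
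Take $t_0=1$ and stack $Z_t=x_{t-q+1:t}$ as a column. For $t>q$, equation \eqref{eq:ar} reads
\[
Z_t=MZ_{t-1}+\begin{pmatrix}0\\ \omega_t\end{pmatrix},\qquad
M=\begin{pmatrix}0& I_{(q-1)d}\\ A_q&\begin{matrix}A_{q-1}&\cdots&A_1\end{matrix}\end{pmatrix}.
\]
Let $H_j$ be the lower right $d\times d$ block of $M^j$, so that $H_0=I$. With $\xi=x_{1:q}$, iteration gives
\begin{equation}\label{eq:ma}
x_t=G_t\xi+\sum_{k=q+1}^tH_{t-k}\,\omega_k .
\end{equation}
Here $G_t$ selects $x_t$ from $\xi$ when $t\le q$, and it is the last block row of $M^{t-q}$ when $t>q$. By stability, $\|G_t\|$ and $\|H_t\|$ decay geometrically.

The blocks $X_j=Z_{jq}$ satisfy $X_{j+1}=M^qX_j+W_{j+1}$, where the $i$-th block entry of $W_{j+1}$ is $\sum_{k=1}^iH_{i-k}\,\omega_{jq+k}$. The $W_j$ are therefore i.i.d., centered Gaussian and independent of $X_1\sim f_1$. Their covariance is positive definite, because this map from the $\omega$'s is triangular with identity diagonal. Finally, $Y_j$ is $X_j$ plus independent $\N(0,I_{qd})$ noise.

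\section{Proof of Lemma \ref{lem:lln}}\label{app:lln}
\begin{proof}
Write $y$ for the column $y_{1:n}\in\R^{nd}$. All $O(\cdot)$ bounds are uniform in $n$.

\textbf{Step 1.} The initial law has a bounded effect. Let $G$ be the matrix with block rows $G_1,\dots,G_n$, so that $\tr(GG^\top)=O(1)$. Let $U$ be the joint covariance of the sums in \eqref{eq:ma} for $t=1,\dots,n$. It does not depend on the initial law, and Young's convolution inequality gives $\|U\|\le\|R\|(\sum_j\|H_j\|)^2$. Under $\Prob^f$ we have $y\sim\N(a_f,V_f)$, where
\[
a_f=G\,\E^f[\xi],\qquad V_f=I+U+G\Cov^f(\xi)\,G^\top.
\]
Hence, for any two Gaussian laws $f$ and $g$,
\begin{equation}\label{eq:bounds}
V_f\succeq I,\qquad\|V_f\|=O(1),\qquad|a_f|=O(1),\qquad\|V_f-V_g\|_*=O(1).
\end{equation}
The log likelihood ratio is
\begin{equation}\label{eq:quad}
\log\Lambda^g(y)=\tfrac12\big(|y|^2-|y-a_g|^2_{V_g^{-1}}-\log\det V_g\big).
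\end{equation}

\textbf{Step 2.} We compute its mean. If $V\succeq I$, then $|\tr(V^{-1}\Delta)|\le\|\Delta\|_*$ for every $\Delta$. Integrating along the segment from $V_\pi$ to $V_g$ gives $|\log\det V_g-\log\det V_\pi|\le\|V_g-V_\pi\|_*$. So \eqref{eq:bounds} yields
\begin{align*}
\E^f|y|^2&=\tr V_f+|a_f|^2=\tr V_\pi+O(1)=nd+n\tr\Gamma+O(1),\\
\E^f|y-a_g|^2_{V_g^{-1}}&=\tr(V_g^{-1}V_f)+|a_f-a_g|^2_{V_g^{-1}}=nd+O(1),\\
\log\det V_g&=\log\det V_\pi+O(1)=\sum_{t=1}^n\log\det(I+\Pi_t)+O(1).
\end{align*}
The last equality factors $\det V_\pi$ into the determinants of the conditional covariances $\Cov^\pi(y_t\mid y_{1:t-1})=I+\Pi_t$. Since $\Pi_t\to\Pi$, we get $\E^f\log\Lambda^g(y)=n\K+o(n)$.

\textbf{Step 3.} We bound the fluctuation. Under $\Prob^f$, write $y=a_f+V_f^{1/2}z$ with $z\sim\N(0,I)$. Then \eqref{eq:quad} equals a constant plus $w^\top z+\frac12z^\top Dz$, where
\[
w=V_f^{1/2}\big(a_f-V_g^{-1}(a_f-a_g)\big),\qquad D=V_f^{1/2}(I-V_g^{-1})V_f^{1/2}.
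\]
By \eqref{eq:bounds}, $|w|$ and $\|D\|$ are $O(1)$. In an orthonormal eigenbasis of $D$, with eigenvalues $\lambda_i$,
\[
\log\Lambda^g(y)-\E^f\log\Lambda^g(y)=\sum_{i=1}^{nd}\big(w_iz_i+\tfrac12\lambda_i(z_i^2-1)\big).
\]
The summands are independent and centered, with uniformly bounded fourth moments. The fourth moment of the sum is therefore $O(n^2)$. By Markov's inequality, its absolute value exceeds $\varepsilon n/2$ with probability $O(n^{-2})$. By Step 2, the mean is within $\varepsilon n/2$ of $n\K$ for all large $n$. The lemma follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{page} E. S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol. 41, pp. 100--115, 1954.
\bibitem{lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol. 42, pp. 1897--1908, 1971.
\bibitem{moustakides} G. V. Moustakides, ``Optimal stopping times for detecting changes in distributions,'' \emph{Ann. Statist.}, vol. 14, pp. 1379--1387, 1986.
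\bibitem{sunzou} Z. Sun and S. Zou, ``Quickest change detection in autoregressive models,'' arXiv:2310.08789, 2023.
\bibitem{bansal} R. K. Bansal and P. Papantoni-Kazakos, ``An algorithm for detecting a change in a stochastic process,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, pp. 227--235, 1986.
\bibitem{lai} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, pp. 2917--2929, 1998.
\bibitem{tv} A. G. Tartakovsky and V. V. Veeravalli, ``General asymptotic Bayesian theory of quickest change detection,'' \emph{Theory Probab. Appl.}, vol. 49, pp. 458--497, 2005.
\bibitem{pt} S. Pergamenchtchikov and A. G. Tartakovsky, ``Asymptotically optimal pointwise and minimax quickest change-point detection for dependent data,'' arXiv:1510.02903, 2015.
\bibitem{pollak} M. Pollak, ``Average run lengths of an optimal method of detecting a change in distribution,'' \emph{Ann. Statist.}, vol. 15, pp. 749--779, 1987.
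\bibitem{chenwillett} B. Chen and P. Willett, ``Detection of hidden Markov model transient signals,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 36, pp. 1253--1268, 2000.
\bibitem{fuh03} C.-D. Fuh, ``SPRT and CUSUM in hidden Markov models,'' \emph{Ann. Statist.}, vol. 31, pp. 942--977, 2003.
\bibitem{fuh19} C.-D. Fuh, ``Asymptotically optimal change point detection for composite hypothesis in state space models,'' arXiv:1906.03416, 2019.
\bibitem{kalman} R. E. Kalman, ``A new approach to linear filtering and prediction problems,'' \emph{J. Basic Eng.}, vol. 82, pp. 35--45, 1960.
\bibitem{schweppe} F. C. Schweppe, ``Evaluation of likelihood functions for Gaussian signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 11, pp. 61--70, 1965.
\bibitem{stp} Y. Sung, L. Tong, and H. V. Poor, ``Neyman--Pearson detection of Gauss--Markov signals in noise: Closed-form error exponent and properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, pp. 1354--1365, 2006.
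\bibitem{mt} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}. London: Springer, 1993.
\end{thebibliography}
\end{document}
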